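# Tight Rates for Local Methods with Global and Local Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local SGD can be combined with an RMSProp- or OASIS-type preconditioner whose spectrum lies in $[\alpha,\Gamma]$. For strongly convex problems, Chezhegov et al. showed that such scaling multiplies the noise terms of Local SGD by at most $\Gamma/\alpha$, provided that all devices share one matrix and its momentum is very close to one. We remove both restrictions and find the worst-case multiplier up to an absolute constant. It equals
$$1+\ln\frac{\Gamma}{\alpha}+\min\Big\{\frac{\delta\Gamma}{\gamma\mu},\ \frac{L\Gamma}{\mu\alpha}\Big\},$$
where $\gamma$ is the step-size, $L/\mu$ is the condition number, and $\delta$ is the relative change of the preconditioner per iteration. In the original setting, the factor $\Gamma/\alpha$ is thus replaced by its logarithm. The upper bound allows any scaling momentum and a different matrix on every device. The lower bound holds for every number of devices and local steps. For heterogeneous data, we also obtain a last-iterate bound with linear speedup.

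## 1 Introduction

**Local training.** Exchanging a model between devices often costs much more than computing a stochastic gradient. Local SGD [1, 2] therefore lets each device take several steps before the models are averaged. Without scaling, its behavior on convex problems is well understood [3, 4, 5].

**Scaling.** Adam [6], RMSProp [7] and OASIS [8] divide the gradient by a matrix that is learned during the run. A convenient way to study them together is to ignore how the matrix is formed and to use only two facts: its eigenvalues lie in $[\alpha,\Gamma]$, and it changes at a limited speed [9, 10].

**Combining the two.** Chezhegov et al. [11] applied this approach to Local SGD and called the resulting method SAVIC. Their main theorem loses a factor $\Gamma/\alpha$ in both noise terms. Its proof needs a scaling momentum that tends to one as the step-size decreases. It also needs *global* scaling, that is, one matrix shared by all devices and frozen between communications. They left open the theory of *local* scaling, in which every device updates its own matrix at every step.

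This leads to two goals:

- *Prove one convergence theorem for global and local scaling with any scaling momentum.*
- *Determine exactly how much the range and the speed of the preconditioner can amplify the noise.*

## 2 Contributions and related works

- **A logarithm in place of $\Gamma/\alpha$.** Under the hypotheses of [11, Theorem 1], with the same step-sizes, output and contraction rate, we replace $\Gamma/\alpha$ by $1+\ln(\Gamma/\alpha)$ in both noise terms (Theorem 1).

- **Any momentum, and local scaling.** The same theorem covers all bounded matrices chosen before the current samples are drawn. The step-size need not decrease with the number $H$ of local steps. The closest later result is due to Cheng and Glasgow [12] and was extended in [13]. It bounds the gradient norm of Local Adam on weakly convex problems when $1-\beta_2=\tilde{\mathcal O}(H^{-3/2}R^{-1/2})$, where $R$ is the number of rounds. It includes first-order momentum and heavy-tailed noise, which we do not treat. Liu [14] gives nonconvex stationarity bounds for bounded local preconditioners when the step-size is small relative to $1/H$.

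- **A matching lower bound.** The noise term of Theorem 1 is attained up to an absolute constant, jointly in all parameters (Theorem 2). In particular, neither the logarithm nor the price of a fast preconditioner can be removed. An and Huo [15] study the related asymptotic question of when a changing preconditioner preserves the Polyak–Ruppert central limit theorem. Our construction uses the bias that noise creates on non-quadratic functions, as in [5]. It also accumulates errors over many time scales, as in the last-iterate lower bounds of [16].

- **Heterogeneous data.** The bound in [11, Corollary 3] has leading term of order $H/T$ after $T$ steps. We obtain order $1/(MT)$ with $M$ devices, for the last iterate (Theorem 3). Without scaling, a rate of this form is known for averaged iterates [4].

Our potential is a Moreau envelope. Envelopes in the norm of a preconditioner appear in [17, 12]. Envelopes whose parameter shrinks toward the horizon were used for the last iterate of unscaled SGD by Grimmer and Shen [18] and by Condat and Richtárik [19]. Here we choose the parameter so that it also absorbs the changes of the norm and the disagreement between devices.

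## 3 Preliminaries, requirements and notations

We consider
$$\min_{x\in\mathbb R^d}\ f(x)=\frac1M\sum_{m=1}^Mf_m(x),\qquad f_m(x)=\mathbb E_{z\sim\mathcal D_m}f_m(x,z),$$
with minimizer $x_*$. Stochastic gradients are unbiased. The data are *identical* if all devices have the same loss and distribution, and *heterogeneous* otherwise.

**Assumption 1.** Each $f_m$ is $L$-smooth and $\mu$-strongly convex with $\mu>0$. We put $\kappa=L/\mu$.

As in [11], we use one noise assumption for each data regime.

**Assumption 2.** $\mathbb E\|\nabla f_m(x,z)-\nabla f_m(x)\|^2\le\sigma^2$ for all $x$ and $m$.

**Assumption 3.** Each $f_m(\cdot,z)$ is almost surely convex and $L$-smooth, and the following quantities are finite:
$$\sigma_*^2=\frac1M\sum_m\mathbb E\|\nabla f_m(x_*,z)-\nabla f_m(x_*)\|^2,\qquad \zeta_*^2=\frac1M\sum_m\|\nabla f_m(x_*)\|^2 .$$

The quantity $\sigma_{\rm dif}^2$ of [11] equals $\sigma_*^2+\zeta_*^2$. We write $\|x\|_A^2=\langle x,Ax\rangle$. For positive definite matrices we use the Thompson metric
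$$\operatorname{dist}(A,B)=\min\{s\ge0:\ e^{-s}A\preceq B\preceq e^sA\}.$$
The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Numbered constants are fixed. The notation $\tilde{\mathcal O}$ hides logarithmic factors.

## 4 Changing preconditioners meet local steps

### 4.1 The method

Fix synchronization times $0=t_0<t_1<\cdots$ with $t_{r+1}-t_r\le H$ for an integer $H$. The steps $t_r,\dots,t_{r+1}-1$ form a *round*.

> **Algorithm 1.** Set $x_0^m=x_0$. For $t=0,1,\dots$, every device $m$ does the following.
> 1. Choose a matrix $D_t^m$, then draw $z_t^m\sim\mathcal D_m$.
> 2. Compute $\tilde x_{t+1}^m=x_t^m-\gamma(D_t^m)^{-1}\nabla f_m(x_t^m,z_t^m)$.
> 3. If $t+1$ is a synchronization time, set $x_{t+1}^m=\frac1M\sum_n\tilde x_{t+1}^n$. Otherwise set $x_{t+1}^m=\tilde x_{t+1}^m$.
>
> The output is $\hat x_T=\frac1M\sum_mx_T^m$.

The matrices are *common* if they do not depend on $m$. The scaling is *global* if they are also constant on each round. With global scaling, Algorithm 1 is SAVIC.

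### 4.2 Preconditioning

**Assumption 4.** The matrices are symmetric, $\alpha I\preceq D_t^m\preceq\Gamma I$, and $D_0^m$ does not depend on $m$. The samples $z_t^1,\dots,z_t^M$ are independent of each other and of the past, including $D_t^1,\dots,D_t^M$. We put $\rho=\Gamma/\alpha$.

**Definition.** The scaling has *drift* $\delta\ge0$ if, almost surely:

- $\operatorname{dist}(D_t^m,D_{t+1}^m)\le\delta$ for all $m$, when $t+1$ is not a synchronization time;
- $\operatorname{dist}(D_t^m,D_{t+1}^n)\le\delta\,(t_{r+1}-t_r)$ for all $m,n$, when $t+1=t_{r+1}$.

This is not an extra restriction, since every scaling that satisfies Assumption 4 has drift $\ln\rho$. The usual rules can have much smaller drift. They update a diagonal matrix $S$ from a diagonal input $\mathcal H$ by
$$S^2\leftarrow\beta S^2+(1-\beta)\mathcal H^2\qquad\text{(RMSProp, Adam)},\tag{1}$$
$$S\leftarrow\beta S+(1-\beta)\mathcal H\qquad\text{(OASIS)},\tag{2}$$
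and set $D_{ii}=\max\{\alpha,|S_{ii}|\}$. We call $S^2$ in (1), and $S$ in (2), the *state*.

**Lemma 1.** Let the entries of the common initial $S$ and of all inputs be at most $\Gamma$ in absolute value. Let every momentum used lie in $[\beta,1]$. Put $\vartheta=(1-\beta)\rho^2/2$ for (1) and $\vartheta=2(1-\beta)\rho$ for (2). Then:

1. Global scaling has drift $\vartheta$. It has drift $\vartheta/H$ if all rounds have length $H$.
2. Local scaling with states averaged at each synchronization has drift $2\vartheta$.
3. Local scaling without averaging has drift $\max\{\vartheta,(\ln\rho)/H\}$ if all rounds have length $H$.

### 4.3 Convergence analysis

The drift enters all our bounds through
$$K=\min\Big\{\frac{\delta\Gamma}{\gamma\mu},\ \rho\kappa\Big\}.$$

#### 4.3.1 Identical data

Define the noise level
$$N=\frac{\gamma\sigma^2}{\alpha}\Big(\frac1M+\min\Big\{1,\frac{\gamma L(H-1)}{\alpha}\Big\}\Big).$$

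**Theorem 1.** Let the data be identical, let Assumptions 1, 2 and 4 hold, and let the scaling have drift $\delta$. If $0<\gamma\le\alpha/(4L)$, then for all $T$
$$\mathbb E\|\hat x_T-x_*\|^2\le C(\rho+K)\Big(1-\frac{\gamma\mu}{2\Gamma}\Big)^T\|x_0-x_*\|^2+C\,(1+\ln\rho+K)\,\frac N\mu .$$

Substituting a horizon-dependent step-size gives the following rate.

**Corollary 1.** If $T\ge\max\{2,16\rho\kappa\ln T\}$ and $\gamma=4\Gamma\ln T/(\mu T)$, then $K\le\min\{\delta T,\rho\kappa\}$ and
$$\mathbb E\|\hat x_T-x_*\|^2=\tilde{\mathcal O}\left(\frac{(\rho+K)\|x_0-x_*\|^2}{T^2}+(1+K)\Big(\frac{\rho\sigma^2}{\mu^2MT}+\frac{\rho^2\kappa(H-1)\sigma^2}{\mu^2T^2}\Big)\right).$$

The noise term of Theorem 1 cannot be improved.

**Theorem 2.** Fix any parameters with $\kappa\ge4$, $\rho\ge2$, $0<\gamma\le\alpha/(4L)$, $\sigma>0$, $\delta\ge0$ and $M,H\ge1$. Let $t_r=rH$, $R_0>0$ and $T\ge12\Gamma/(\gamma\mu)$. There exist an identical-data problem with $\|x_0-x_*\|=R_0$ and deterministic common diagonal matrices with drift $\delta$ such that Assumptions 1, 2 and 4 hold and
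$$\mathbb E\|\hat x_T-x_*\|^2\ge\Big(1-\frac{\gamma\mu}{\Gamma}\Big)^{2T}R_0^2+c\,(1+\ln\rho+K)\,\frac N\mu .$$
If $H\min\{\delta,\gamma L/\alpha\}\le1$, the scaling can be taken global.

The hard matrices can be generated by the usual rules.

**Corollary 2.** In the setting of Theorem 2, let $\rho\ge8$ and $\beta\in[0,1]$. For either rule (1) or (2) with momentum $\beta$, there exist a problem and diagonal inputs $\alpha I\preceq\mathcal H\preceq\Gamma I$ for which SAVIC satisfies
$$\mathbb E\|\hat x_T-x_*\|^2\ge c\Big(1+\ln\rho+\min\Big\{\frac{(1-\beta)\Gamma}{\gamma\mu H},\ \rho\kappa\Big\}\Big)\frac N\mu .$$

#### 4.3.2 Heterogeneous data

With heterogeneous data, different matrices on different devices can move the fixed point of the method [14]. Some restriction on local scaling is therefore needed.

**Theorem 3.** Let Assumptions 1, 3 and 4 hold, and let the scaling have drift $\delta$. Suppose that the matrices are common or that $\delta\le\gamma L/\alpha$. Put $\Lambda=1+\ln(\rho\kappa)+K$. There is an absolute constant $c_0>0$ such that, if
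$$\gamma\le\frac{c_0\alpha}{L}\min\Big\{\frac M\Lambda,\ \frac1{H\sqrt\Lambda}\Big\},$$
then for all $T$
$$\mathbb Ef(\hat x_T)-f(x_*)\le Ce^{-\gamma\mu T/(4\Gamma)}\big(f(x_0)-f(x_*)\big)+C\Lambda\Big(\frac{\gamma\sigma_*^2}{\alpha M}+\frac{\gamma^2LH(\sigma_*^2+H\zeta_*^2)}{\alpha^2}\Big).$$

Since $K\le\rho\kappa$, the step-size condition holds for all sufficiently small $\gamma$. Substitution gives the rate.

**Corollary 3.** If $T\ge2$ and $\gamma=8\Gamma\ln T/(\mu T)$ satisfies the hypotheses of Theorem 3, then
$$\mathbb Ef(\hat x_T)-f(x_*)=\tilde{\mathcal O}\left(\frac{f(x_0)-f(x_*)}{T^2}+(1+K)\Big(\frac{\rho\sigma_*^2}{\mu MT}+\frac{\rho^2\kappa H(\sigma_*^2+H\zeta_*^2)}{\mu T^2}\Big)\right).$$

## 5 Discussion

### 5.1 Interpretation of the results

The table lists the multiplier of the noise terms for identical data, up to absolute constants.

| Scaling | [11] | Theorem 1 |
|---|---|---|
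| global, $\vartheta\le\gamma\mu/(2\Gamma)$ | $\rho$ | $1+\ln\rho$ |
| global, rounds of length $H$, $\vartheta\le H\gamma\mu/\Gamma$ | not covered | $1+\ln\rho$ |
| local with averaged states, $\vartheta\le\gamma\mu/\Gamma$ | not covered | $1+\ln\rho$ |
| any scaling with drift $\delta$ | not covered | $1+\ln\rho+K$ |
| any scaling | not covered | $\rho\kappa$ |

- **Three regimes.** The method forgets its past in about $\Gamma/(\gamma\mu)$ steps. A matrix that changes by a constant factor over that time costs nothing extra. A faster matrix costs in proportion to its drift. The cost stops growing at $\delta=\gamma L/\alpha$.
- **Local versus global scaling.** Theorem 1 allows individual full matrices, while Theorem 2 uses common diagonal ones. For identical data and a given drift, the two classes have the same worst-case noise term.
- **Scope.** Theorem 2 concerns the last iterate with a constant step-size, in high dimension. It is a worst case over the generic class of preconditioners, and its inputs $\mathcal H$ are not computed from gradients. We do not claim that the prefactor of the transient term, or Theorem 3, is tight.

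### 5.2 Discussion of results from [11]

For $\gamma\le\alpha/(4L)$, Theorem 1 of [11] bounds $\mathbb E\|\hat x_T-x_*\|^2$ by a constant times
$$\rho\Big(1-\frac{\gamma\mu}{2\Gamma}\Big)^T\|x_0-x_*\|^2+\rho\Big(\frac{\gamma\sigma^2}{\alpha\mu M}+\frac{\gamma^2L(H-1)\sigma^2}{\alpha^2\mu}\Big).\tag{3}$$
Its proof invokes Corollary 1 of that paper, which requires $\vartheta\le\gamma\mu/(2\Gamma)$. In that case $K\le1/2$. Our Theorem 1 then implies (3), with the second factor $\rho$ replaced by $1+\ln\rho$.

Some condition on the momentum is necessary for (3). For $\beta=0$ and $\gamma LH\le\alpha$, the lower bound of Corollary 2 exceeds the noise terms of (3) by a factor of order $\kappa$.

A step-size of order $\Gamma/(\mu T)$ in (3) gives the factors $\rho^2$ and $\rho^3$ in the two noise terms. Our Corollary 1 has $\rho$ and $\rho^2$. Corollary 2 of [11] displays $\rho$ in both terms, but this does not follow from (3) by that substitution, so we compare with (3) itself.

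For heterogeneous data, the noise term in [11, Corollary 3] is $\tilde{\mathcal O}\big(\rho\sigma_{\rm dif}^2(H-1+1/M)/(\mu T)\big)$. In our Corollary 3, both $H$ and $\zeta_*$ appear only at order $T^{-2}$. In the regime of [11] with $H\ge2$, our admissible step-size is smaller by at most a constant and a logarithmic factor.

## 6 Conclusion

For identical data, scaling multiplies the worst-case noise term of Local SGD by $\Theta(1+\ln\rho+K)$, whether the devices use common or individual matrices. It remains open whether the particular inputs used by Adam or OASIS give a smaller factor, and what the tight bound is for heterogeneous data.

## Appendix A. Basic facts and auxiliary lemmas

Normalize $f(x_*)=0$ and put
$$a=\frac\gamma\Gamma,\qquad b=\frac\gamma\alpha,\qquad q=1-\frac{a\mu}2,\qquad P_t^m=\gamma(D_t^m)^{-1}.$$
Then $aI\preceq P_t^m\preceq bI$ and $K=\min\{\delta,bL\}/(a\mu)$. We always have $bL\le1/4$. The matrices $P_t^m$ obey the same drift bounds as $D_t^m$.

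Strong convexity gives $\|\nabla f\|^2\ge2\mu f$. Every convex $L$-smooth function $g$ satisfies the standard inequalities
$$\begin{aligned}\|\nabla g(x)-\nabla g(y)\|^2&\le L\langle\nabla g(x)-\nabla g(y),x-y\rangle,\\ \|\nabla g(x)-\nabla g(y)\|^2&\le2L\big(g(x)-g(y)-\langle\nabla g(y),x-y\rangle\big).\end{aligned}\tag{4}$$

### A.1 The envelope

For $S\succ0$ let $\Phi_S(x)=\min_y\{f(y)+\frac12\|x-y\|_{S^{-1}}^2\}$, and let $\Phi_0=f$.

**Lemma 2.** Let $aI\preceq P\preceq bI$ and $\lambda\ge0$. Let $y$ be the minimizer in $\Phi_{\lambda P}(x)$, with $y=x$ if $\lambda=0$. Put $p=\nabla f(y)$, so that $x-y=\lambda Pp$. Then:

1. $\Phi_S$ is convex, and $S\preceq S'$ implies $\Phi_{S'}\le\Phi_S$.
2. $\Phi_{\lambda P}(x+v)\le\Phi_{\lambda P}(x)+\langle p,v\rangle+\frac12\min\{1/\lambda,bL\}\|v\|_{P^{-1}}^2$.
3. $\Phi_{\lambda P}(x)\le\Phi_{\lambda'P}(x)+\frac12(\lambda'-\lambda)\|p\|_P^2$ for $\lambda'\ge\lambda$.
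4. $\|p\|_P^2\ge a\mu\,\Phi_{\lambda P}(x)$ if $\lambda\le1/(a\mu)$.
5. $\mu\|x-x_*\|^2\le2(1+\lambda b\mu)\Phi_{\lambda P}(x)$ and $f(x)\le(2+\lambda bL)\Phi_{\lambda P}(x)$.

*Proof.* Note that $\Phi_{\lambda P}(x)=f(y)+\frac\lambda2\|p\|_P^2$.

Part 1 follows from the definition, since partial minimization preserves convexity. For part 2, use the candidates $y$ and $y+v$ in the minimum defining $\Phi_{\lambda P}(x+v)$.

For part 3, replace $f$ by its tangent at $y$ in the definition of $\Phi_{\lambda'P}(x)$. The resulting minimum is $f(y)+(\lambda-\lambda'/2)\|p\|_P^2$. Part 4 follows from $f(y)\le\|p\|_P^2/(2a\mu)$.

For part 5, first minimize $\frac\mu2\|y'-x_*\|^2+\|x-y'\|^2/(2\lambda b)$ over $y'$. The second inequality follows from smoothness, which gives $f(x)\le f(y)+(\lambda+\lambda^2bL/2)\|p\|_P^2$. ∎

### A.2 One round

In this subsection we assume:

$$bLH\le\tfrac14,\ \text{ and the data are identical, or the matrices are common, or }\delta\le bL.\tag{5}$$

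Consider a round, possibly truncated at $T$. Let it have length $h$, starting point $x$ and final average $x^+$. Number its steps $k=0,\dots,h-1$, and condition on everything determined before its first samples. Put $P=P_0^1$, fix $\lambda\ge0$, and take $y,p$ from Lemma 2. Decompose
$$\nabla f_m(x_k^m,z_k^m)=p+e_k^m+d_m+\xi_k^m,$$
where $e_k^m=\nabla f_m(x_k^m)-\nabla f_m(y)$, $d_m=\nabla f_m(y)-p$, and $\xi_k^m$ is the noise. Write $[\![\,\cdot\,]\!]=\frac1M\sum_m\sum_{k<h}\mathbb E(\cdot)$ and define
$$G=[\![\|p\|^2_{P_k^m}]\!],\quad A=[\![\langle x_k^m-y,e_k^m\rangle]\!],\quad X=b[\![\|\xi_k^m\|^2]\!],\quad\zeta^2=\frac1M\sum_m\|d_m\|^2,$$
$$\mathcal N=\Big(\frac1M+bL(H-1)\Big)X+hb^2LH^2\zeta^2 .$$
By (4), $[\![\|e_k^m\|^2]\!]\le LA$. In particular $A\ge0$.

**Lemma 3.** There is an absolute constant $c_1\in(0,1/10]$ such that the following hold under (5).

(a) If $\lambda=0$, then $\mathbb Ef(x^+)\le f(x)-G/4+bL\,(C\mathcal N-A/32)$.

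(b) If $\delta\le c_1bL$, $\lambda\ge H/(8c_1)$ and $\delta\lambda\le1/8$, then
$$\mathbb E\Phi_{\lambda P}(x^+)\le\Phi_{\lambda P}(x)-\tfrac34h\|p\|_P^2+\lambda^{-1}(C\mathcal N-A/32).$$

*Proof.* We split each displacement into the four parts $p,e,d,\xi$ and use
$$\|v_1+v_2+v_3+v_4\|^2\le3\|v_1\|^2+3\|v_2\|^2+6\|v_3\|^2+6\|v_4\|^2 .$$
The first three parts are bounded by Cauchy–Schwarz. For the fourth, Assumption 4 shows that the vectors $P_k^m\xi_k^m$ are centered and uncorrelated across $(k,m)$.

*Local displacements.* Let $W=[\![\|x_k^m-x\|^2]\!]$. The splitting gives
$$W\le\tfrac32bh^2(G+bLA)+2b^2h^3\zeta^2+6b(h-1)X,$$
and hence
$$LW\le\tfrac38h(G+bLA)+6\mathcal N.\tag{6}$$

*Disagreement of the matrices.* At a synchronization time $t_r>0$, all matrices are within $\delta H$ of $P^1_{t_r-1}$. At time $0$ they coincide. Therefore $\operatorname{dist}(P,P_k^m)\le3\delta H$. If $\delta\le bL$, then $\delta H\le1/4$, and with $\epsilon=5\delta H$ we get
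$$\|P^{-1/2}P_k^mP^{-1/2}-I\|\le e^{3\delta H}-1\le\epsilon,\qquad G\ge h\|p\|_P^2/3 .\tag{7}$$
Let $v_0=\frac1M\sum_{m,k}P_k^md_m$. Since $\sum_md_m=0$, this vector vanishes for identical data and for common matrices. In the remaining case $\delta\le bL$ and $v_0=\frac1M\sum_{m,k}(P_k^m-P)d_m$. Then (7) and Young's inequality give
$$\|v_0\|_{P^{-1}}^2\le\epsilon^2h^2b\zeta^2\le25\,\delta h\,\mathcal N,\qquad|\langle p,v_0\rangle|\le G/100+C\delta\mathcal N .\tag{8}$$
In every case,
$$\mathbb E\langle p,x^+-x\rangle=-G-[\![\langle p,P_k^me_k^m\rangle]\!]-\mathbb E\langle p,v_0\rangle .\tag{9}$$

*Part (a).* Here $y=x$. Put $Z=bL^2W$, so that $bLA\le Z$ by smoothness. By (6), $Z\le\frac3{32}(G+Z)+6bL\mathcal N$. Thus $Z\le\frac3{29}G+7bL\mathcal N$.

The middle term of (9) is at most $\sqrt{GZ}\le G/6+3Z/2$ in absolute value. The splitting gives
$$\tfrac L2\mathbb E\|x^+-x\|^2\le\tfrac38(G+Z)+CbL\mathcal N.$$
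By smoothness of $f$,
$$\mathbb Ef(x^+)-f(x)+\frac{bLA}{32}\le\Big(-\frac{99}{100}+\frac16+\frac38\Big)G+\frac{61}{32}Z+CbL\mathcal N\le-\frac G4+CbL\mathcal N .$$

*Part (b).* The constants $C$ in this part do not depend on $c_1$. Since $\lambda Pp=(x_k^m-y)+(x-x_k^m)$, Young's inequality and (4) give
$$\lambda[\![\langle Pp,e_k^m\rangle]\!]\ge\tfrac34A-LW .$$
We have $\epsilon^2bL\lambda=25(\delta H)(bLH)(\delta\lambda)\le c_1$. Hence (7) gives
$$\big|[\![\langle p,(P_k^m-P)e_k^m\rangle]\!]\big|\le\epsilon\sqrt{3G\cdot bLA}\le G/100+Cc_1A/\lambda .$$
Also $\|P_k^mv\|^2_{P^{-1}}\le(1+\epsilon)\|v\|^2_{P_k^m}$, so the splitting and (8) give
$$\tfrac12\mathbb E\|x^+-x\|_{P^{-1}}^2\le\tfrac32(1+\epsilon)h(G+bLA)+C\mathcal N .$$
Since $\epsilon\le5c_1/4$, we have $\frac38+\frac32(1+\epsilon)\le2$ for small $c_1$. Combine these estimates with Lemma 2(2), (6), (8) and (9):
$$\mathbb E\Phi_{\lambda P}(x^+)-\Phi_{\lambda P}(x)\le-0.98\,G+\frac1\lambda\Big(2h(G+bLA)-\big(\tfrac34-Cc_1\big)A+C\mathcal N\Big).$$
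Finally, $2hbL\le1/2$, $2h/\lambda\le16c_1$ and $G\ge(1-\epsilon)h\|p\|_P^2$. The claim follows for sufficiently small $c_1$. ∎

### A.3 The envelope parameter

Fix $T$ and $s\in\{\mu,L\}$, and put $\omega=\delta+a\mu$. Set
$$\delta_t=\min\{\delta(t_{r+1}-t_r),\ln\rho\}\ \text{ if }t+1=t_{r+1},\qquad\delta_t=\delta\ \text{ otherwise}.$$
These numbers bound the distances in the definition of drift. We distinguish two cases.

*Fast case: $\omega>c_1bL$.* Put $\lambda_t=0$ and $\nu_t=bL$.

*Slow case: $\omega\le c_1bL$.* Put $\bar\lambda=1/(8\omega)$ and define, backward in time,
$$\lambda_T=\frac1{8(\omega+c_1bs)},\qquad\lambda_t=\min\Big\{\bar\lambda,\ e^{-\delta_t}\lambda_{t+1}+\frac14\Big\},\qquad\nu_t=\frac1{\lambda_t}.$$

In both cases $\lambda_t\le1/(a\mu)$ and $\lambda_Tbs\le C$.

**Lemma 4.** For every round, possibly truncated at $T$, of length $h$, we have $\lambda_{t_r}\ge\lambda_{t_r+h}\ge\lambda_T$. For $n\le T$ and $q'\in(0,1)$,
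$$\sum_{t=T-n}^{T-1}\nu_t\le C(1+K)a\mu\,n+C\ln(1+\rho s/\mu),\tag{10}$$
$$\sum_{t=0}^{T-1}(q')^{T-1-t}\nu_t\le\frac{C(1+K)a\mu}{1-q'}+C\ln(1+\rho s/\mu).\tag{11}$$

*Proof.* Inequality (11) follows from (10) by writing $(q')^j=(1-q')\sum_{n>j}(q')^{n-1}$ and exchanging the sums. In the fast case, (10) holds because $(1+K)a\mu\ge c_1bL$.

In the slow case, $\omega=(1+K)a\mu$ and $\delta\bar\lambda\le1/8$. We use $e^{-\delta_t}\lambda_{t+1}\ge\lambda_{t+1}-\delta_t\bar\lambda$ and go backward through a round. Before capping at $\bar\lambda$, the first increment is at least $1/4-h/8$, and each of the other $h-1$ increments is at least $1/8$. If the cap is reached, $\lambda_t$ stays there down to $t_r$. Otherwise the total increment is positive. This proves the first claim.

Next, whether or not the cap is active,
$$\frac1{4\lambda_t}\le\frac1{4\bar\lambda}+\ln\frac{\lambda_t}{\lambda_{t+1}}+\delta_t .$$
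With the cap, the logarithm is nonnegative. Without it, the left side equals $1-u$ for $u=e^{-\delta_t}\lambda_{t+1}/\lambda_t$, and $1-u\le-\ln u$.

In a window of $n$ steps, every synchronization except possibly the first ends a round contained in the window. Hence $\sum\delta_t\le2\delta n+\ln\rho$. Summing the last display and using $\bar\lambda/\lambda_T\le1+\rho s/\mu$ proves (10). ∎

**Lemma 5.** Assume (5) and put $\Psi_t=\Phi_{\lambda_tP_t^1}(\hat x_t)$. For each round one can choose deterministic $\lambda\ge0$ and $\nu>0$ such that, in the notation of Section A.2,
$$\mathbb E\Psi_{t_r+h}\le q^h\Psi_{t_r}+\nu\,(C\mathcal N-A/32),\qquad h\nu\le2\sum_{t=t_r}^{t_r+h-1}\nu_t,\qquad f(y)\le2\Psi_{t_r}.$$

*Proof.* In the fast case take $\lambda=0$ and $\nu=bL$. Apply Lemma 3(a), $G\ge2ha\mu f(x)$ and $1-ha\mu/2\le q^h$.

In the slow case take $\lambda=\lambda_{t_r+h}\exp(-\sum_t\delta_t)$, with the sum over the round, and $\nu=1/\lambda$. The sum is at most $2\delta H\le c_1/2$. Also $\lambda_{t_r+h}\ge\lambda_T\ge H/(4c_1)$. Hence $H/(8c_1)\le\lambda\le\bar\lambda$, and Lemma 3(b) applies.

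The recursion and Lemma 4 give $\lambda\le\lambda_{t_r}\le\lambda+h/4$. Throughout the round, $\lambda_t\le\lambda_{t_r+h}+h/4\le2\lambda$. This proves the bound on $h\nu$. It also gives $f(y)\le\Phi_{\lambda P}(x)\le(\lambda_{t_r}/\lambda)\Psi_{t_r}\le2\Psi_{t_r}$.

Since $\lambda P\preceq\lambda_{t_r+h}P^1_{t_r+h}$, we have $\Psi_{t_r+h}\le\Phi_{\lambda P}(x^+)$. By Lemma 2,
$$\Phi_{\lambda P}(x)\le\Psi_{t_r}+\tfrac h8\|p\|_P^2,\qquad\|p\|_P^2\ge a\mu\Psi_{t_r}.$$
Substituting these in Lemma 3(b) completes the proof. ∎

## Appendix B. Proof of Lemma 1

For rule (1), one update moves an entry of the state by at most $(1-\beta)\Gamma^2$, and $\ln D_{ii}$ is a $1/(2\alpha^2)$-Lipschitz function of that entry. For rule (2), the corresponding numbers are $2(1-\beta)\Gamma$ and $1/\alpha$. So one update moves $D$ by at most $\vartheta$. This proves part 1. It also proves part 3, since any two admissible matrices are within $\ln\rho$.

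For part 2, consider a round of length $h$. A state used in its last step is within $h-1$ updates of the common initial state. The new average is within $h$ updates of that state. The corresponding matrices are therefore within $(2h-1)\vartheta$. ∎

## Appendix C. Proof of Theorem 1

Take $s=\mu$ in Section A.3. We construct a potential that satisfies
$$\mathbb E\Psi_T\le q^T\,\mathbb E\Psi_0+CN\sum_{t<T}q^{T-1-t}\nu_t .\tag{12}$$

**Short rounds: $bLH\le1/4$.** Use the potential of Lemma 5. Here $\zeta=0$ and $X\le hb\sigma^2$, so $\mathcal N\le hN$. Unroll Lemma 5 and use $q^H\ge7/8$ to obtain (12).

**Long rounds: $bLH>1/4$.** Now $H\ge2$, so $bL(H-1)\ge1/8$ and $b\sigma^2\le8N$. Put
$$\Psi_t=\frac1M\sum_m\Phi_{\lambda_tP_t^m}(x_t^m).$$
Fix $t$ and let $\lambda=e^{-\delta_t}\lambda_{t+1}$, so that $\lambda\le\lambda_t\le\lambda+1/4$. Whenever $x_{t+1}^n$ is formed using $\tilde x_{t+1}^m$, we have $\lambda P_t^m\preceq\lambda_{t+1}P_{t+1}^n$. By Lemma 2(1), at local and synchronization steps alike,
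$$\Psi_{t+1}\le\frac1M\sum_m\Phi_{\lambda P_t^m}(\tilde x_{t+1}^m).$$

Fix a device, drop its indices, and take $y,p$ from Lemma 2. Put $e=\nabla f(x)-p$, $J=\langle Pp,e\rangle$ and $\nu=\min\{1/\lambda,bL\}$. Then $\nu\le2\nu_t$. By (4), $J\ge0$ and $\|e\|_P^2\le\lambda bLJ$. Lemma 2(2) gives
$$\begin{aligned}\mathbb E\Phi_{\lambda P}(\tilde x)&\le\Phi_{\lambda P}(x)-\|p\|_P^2-J+\frac\nu2\big(\|p\|_P^2+(2+\lambda bL)J+b\sigma^2\big)\\&\le\Phi_{\lambda P}(x)-\frac78\|p\|_P^2+\nu_tb\sigma^2 .\end{aligned}$$
By Lemma 2(1), (3) and (4), the right side is at most $q\,\Phi_{\lambda_tP}(x)+8N\nu_t$. Averaging over the devices and unrolling proves (12).

**Conclusion.** For both potentials, Lemma 2(5) and convexity give $\Psi_T\ge c\mu\|\hat x_T-x_*\|^2$. By (11), the sum in (12) is at most $C(1+\ln\rho+K)$.

In the slow case, $\lambda_0\ge\lambda_T$, and the candidate $y=x_*$ gives
$$\Psi_0\le\frac{\|x_0-x_*\|^2}{2a\lambda_T}\le C\mu(\rho+K)\|x_0-x_*\|^2 .$$
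In the fast case the same bound holds, because $\Psi_0\le\frac L2\|x_0-x_*\|^2$ and $\kappa\le(1+K)/c_1$. Substituting these estimates in (12) proves the theorem. ∎

## Appendix D. Proof of Theorem 3

Take $s=L$ and put
$$\chi=bL\Big(\frac1M+bLH^2\Big),\qquad N_*=\frac{b\sigma_*^2}M+b^2LH(\sigma_*^2+H\zeta_*^2).$$
The step-size condition gives $\Lambda\chi\le c_0+c_0^2$. For small $c_0$, it also gives (5).

Compare the stochastic gradient at $x_k^m$ with that at $y$, and then with that at $x_*$. Applying (4) to $f_m(\cdot,z)$ and to $f_m$ gives
$$X\le2bLA+hb\big(4\sigma_*^2+8Lf(y)\big),\qquad\zeta^2\le2\zeta_*^2+4Lf(y).$$
Hence $\mathcal N\le2\chi A+ChN_*+C\chi hf(y)$.

For small $c_0$, the term $-A/32$ in Lemma 5 absorbs the contribution of $2\chi A$. Let $V_r$ be the sum of $\nu_t$ over round $r$. Using $f(y)\le2\Psi_{t_r}$ and $q^h\ge7/8$, we obtain
$$\mathbb E\Psi_{t_r+h}\le q^he^{C\chi V_r}\,\mathbb E\Psi_{t_r}+CN_*V_r .$$
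By (10), the product of these factors over final rounds of total length $n$ is at most
$$\exp\big(-a\mu n/2+C\chi(1+K)a\mu n+C\chi\ln(1+\rho\kappa)\big)\le2e^{-a\mu n/4}$$
when $c_0$ is small. Unroll the recursion and apply (11) with $q'=e^{-a\mu/4}$. This gives
$$\mathbb E\Psi_T\le2e^{-a\mu T/4}\,\mathbb E\Psi_0+C\Lambda N_*.$$
Finally, $\Psi_0\le f(x_0)$, and $f(\hat x_T)\le C\Psi_T$ by Lemma 2(5). ∎

## Appendix E. Proofs of the lower bounds

The objective is a sum of blocks in separate variables. Noise is sent to one block at a time and displaces it. A small step-size then preserves this displacement while other blocks receive the noise.

### E.1 The construction

Let
$$F(U,Y)=\tfrac12\|U\|^2+\tfrac12Y^2-\tfrac14\big(1-e^{-\|U\|^2/2}\big)\sin Y .$$
The function $1-e^{-\|U\|^2/2}$, its gradient and its Hessian all have norm at most one. Therefore $\frac12I\preceq\nabla^2F\preceq\frac32I$. Also $\nabla F(0,0)=0$.

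Each block has a variable $u\in\mathbb R^{T\times TM^2}$, and we put $U=u\sqrt{L/(2N)}$. There are two kinds of blocks.

- A *storage block* has one more scalar $v$. Its objective is $NF(U,Y)$ with $Y=v\sqrt{2\mu/N}$.
- A *pump block* has two more scalars $v,w$ and a parameter $0<k\le L/4$. Its objective is $NF(U,Y)+\frac\mu2(v^2+w^2)$ with $Y=(v-w)\sqrt{k/N}$.

We add one clock coordinate $s$ with objective $\mu s^2/2$. Since $\kappa\ge4$, the total objective $f$ is $\mu$-strongly convex and $L$-smooth, and $x_*=0$. The blocks start at zero and the clock starts at $R_0$.

**The matrices.** The diagonal matrix $P_t$ has entry $a$ on the clock and entry $b$ on every $u$ and $w$. Its entry on $v$ is $\eta_t\in[a,b]$, chosen separately for each block.

Put $\delta_*=\min\{\delta,bL\}$. For each block we will specify a profile $\eta(t)$ whose logarithm is $\delta_*$-Lipschitz. If $\delta_*H\le1$, we set $\eta_t=\eta(H\lfloor t/H\rfloor)$, which is global scaling. Otherwise we set $\eta_t=\eta(t)$. In both cases the scaling has drift $\delta$, and $\eta_t$ follows the profile with a delay smaller than $1/\delta_*$.

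**The noise.** At each step $t<T$, at most one block is declared *on*. Let $u^{(t)}$ be its $u$-variable. Put $s_t=(1-a\mu)^tR_0$. Choose smooth functions $\chi_t:\mathbb R\to[0,1]$ with disjoint compact supports such that $\chi_t=1$ near $s_t$. Choose $\iota>0$ with $\iota|\chi_t'|\le1$ for all $t$. For $z=(z',i)$ uniform on $\{\pm1\}\times\{1,\dots,TM^2\}$, define
$$f(x,z)=f(x)+\frac\sigma2z'\sum_t\chi_t(s)\,\iota\sin\big(u^{(t)}_{t,i}/\iota\big),$$
where the sum runs over the steps at which some block is on. The gradient noise is centered and has squared norm at most $\sigma^2/2$ everywhere. Thus Assumption 2 holds.

Along the trajectory, the clock equals $s_t$ at time $t$. It contributes $(1-a\mu)^{2T}R_0^2$ to the final error. The gradient of $f$ in $u$ is a multiple of $u$, so row $t$ of $u$ is zero until step $t$. The noise at that step is therefore $\pm\frac\sigma2$ times the basis vector $(t,i)$.

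Let $\mathcal E$ be the event that, at each step, the $M$ devices draw distinct indices $i$. A union bound gives $\mathbb P(\mathcal E)\ge1/2$. **From now on we work on $\mathcal E$.**

### E.2 The force created by the noise

Fix a block. The noiseless part of a step multiplies $u$ by
$$\theta_t=1-\tfrac{bL}2\big(1-\tfrac14e^{-\|U_t\|^2/2}\sin Y_t\big)\in\big[1-\tfrac58bL,\ 1-\tfrac38bL\big].$$
All noise vectors are mutually orthogonal. By induction, $\|U_t\|$, $v_t$ and $w_t$ are therefore deterministic and the same on all devices. Moreover,
$$\|U_t\|^2=\frac{Lb^2\sigma^2}{8N}\sum_{j<t,\ j\text{ on}}\omega_{j,t}\prod_{j<i<t}\theta_i^2,\tag{13}$$
where $\omega_{j,t}=1$ if $(j,t]$ contains no synchronization time, and $\omega_{j,t}=1/M$ otherwise. Define
$$\varphi_t=\tfrac14\big(1-e^{-\|U_t\|^2/2}\big)\cos Y_t,\qquad n_0=\lceil1/(bL)\rceil,$$
so that $\partial_YF=Y_t-\varphi_t$ along the trajectory.

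**Lemma 6.** There is an absolute constant $c_2\in(0,1)$ such that the following hold as long as $|Y_t|\le1$.

1. If the block was off during the $j\ge0$ steps before $t$, then $0\le\varphi_t\le e^{-bLj/2}/24$.
2. If the block is on during $n\ge3n_0$ consecutive steps, then the sum of $\varphi_t$ over these steps is at least $c_2n$.

*Proof.* In part 1, the sum in (13) is at most
$$e^{-bLj/2}\Big(\frac8{3bLM}+\min\Big\{H-1,\frac8{3bL}\Big\}\Big)\le e^{-bLj/2}\frac{8N}{3Lb^2\sigma^2}.$$
The claim follows from $\varphi_t\le\|U_t\|^2/8$.

For part 2, put $k_0=\min\{H-1,n_0\}$, so that $N\le Lb^2\sigma^2(n_0/M+k_0)$. Call $t$ *good* if $(t\bmod H)\ge k_0/2$.

Suppose that $t$ is good and that the preceding $n_0$ steps are on. Their products in (13) are at least $(1-bL)^{2/(bL)}\ge1/10$. Their weights sum to at least $\max\{n_0/M,k_0/2\}$. Hence $\|U_t\|^2\ge1/240$ and $\varphi_t\ge c$.

If $t$ is not good, then $t+\lceil k_0/2\rceil$ is good, because $2\lceil k_0/2\rceil\le H$. So any $2n_0$ consecutive times include at least $n_0/2$ good ones. Split the interval into pieces of length $3n_0$ and apply this to the last $2n_0$ times of each piece. ∎

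### E.3 Storage blocks

A storage block evolves by
$$Y_{t+1}=(1-2\mu\eta_t)Y_t+2\mu\eta_t\varphi_t,$$
so $0\le Y_t\le1/4$. Suppose that it is on during an interval $I\subset[0,T)$ of length $n\ge3n_0$, and that
$$\mu\eta_t\ge1/n\ \text{ on }I,\qquad\mu\sum_{t=\min I}^{T-1}\eta_t\le C.\tag{14}$$
Unrolling the recursion and applying Lemma 6 gives $Y_T\ge c$. Thus $v_T^2\ge cN/\mu$.

**Instance 1: the logarithm.** For $i=0,\dots,\lfloor\log_2\rho\rfloor$, put $\ell_i=3\cdot2^i\lceil1/(b\mu)\rceil\le6/(a\mu)$. Block $i$ is on during $[T-2\ell_i,T-\ell_i)$ and has the constant profile $\max\{a,1/(\mu\ell_i)\}$. The intervals are disjoint and (14) holds. The blocks contribute at least $c(1+\ln\rho)N/\mu$ in total.

**Instance 2: moderate drift.** Suppose that $\delta_*\ge a\mu$. Put $\delta'=\min\{\delta_*,b\mu\}$ and $n=3\lceil1/\delta'\rceil$. Take $\lfloor\delta'/(a\mu)\rfloor$ blocks, which are on during consecutive intervals of length $n$ ending at $T$. Together these intervals have length at most $6/(a\mu)$.

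The profile of a block equals $\delta'/\mu$ until the end $t^\circ$ of its interval. Afterward it equals $\max\{a,(\delta'/\mu)e^{-\delta'(t-t^\circ)}\}$. Allowing for the delay, the second quantity in (14) is at most
$$\delta'n+C\sum_{j\ge0}\delta'e^{-\delta'j}+6\le C.$$
So (14) holds, and the blocks contribute at least
$$c\,\frac{\min\{\delta_*,b\mu\}}{a\mu}\cdot\frac N\mu .\tag{15}$$

### E.4 Pump blocks

**Instance 3: large drift.** Put
$$k=\frac{\delta_*}{4b},\qquad\varepsilon=\frac\mu k,\qquad\tau=\lceil4/\delta_*\rceil .$$
Then $\tau\ge3n_0$ and $1\le bk\tau\le2$. We assume $\varepsilon\le\varepsilon_0$.

The absolute constants are chosen in the following order. Let $c_3=e^{-8}c_2$. Take an even integer $B$ with $2e^{-B/2}\le c_3/4$. Let $c_4=c_3/(800(B+5))$. Finally, take $\varepsilon_0$ sufficiently small. Put $J=\lfloor c_4/\varepsilon\rfloor$.

A block performs $J$ consecutive cycles of length $(B+5)\tau$. It is on during the first $3\tau$ steps of each cycle. Within a cycle, its profile is as follows.

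| Time | Profile |
|---|---|
| $[0,\tau]$ | $b$ |
| $[\tau,2\tau]$ | decreases geometrically to $b/2$ |
| $[2\tau,(B+3)\tau]$ | $b/2$ |
| $[(B+3)\tau,(B+4)\tau]$ | increases geometrically to $b$ |
| $[(B+4)\tau,(B+5)\tau]$ | $b$ |

Before the first cycle, the profile is $b$ and the block rests at zero. After the last cycle ends at $t^\circ$, the profile is $\max\{a,be^{-\delta_*(t-t^\circ)}\}$. The profile is admissible because $\rho\ge2$ and $(\ln2)/\tau\le\delta_*$.

We run $\lfloor\rho\rfloor$ blocks one after another, ending at $T$. Each takes $J(B+5)\tau\le2c_4(B+5)/(b\mu)$ steps, so they fit in $[0,T)$.

Fix a block, and sum from the start of its first cycle to $T-1$. Its cycles contribute at most $2c_4(B+5)$ to $\mu\sum\eta_t$, and so does the later floor $a$. The delay and the geometric decay contribute at most $3\varepsilon$. Hence
$$\mu\sum_t\eta_t\le4c_4(B+5)+3\varepsilon\le c_3/100 .\tag{16}$$

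*Change of variables.* With $V=v\sqrt{k/N}$ and $W=w\sqrt{k/N}$, we have $Y=V-W$ and
$$V_{t+1}=V_t+\eta_tk(\varphi_t-Y_t)-\eta_t\mu V_t,\qquad W_{t+1}=W_t-bk(\varphi_t-Y_t)-b\mu W_t .$$
Put $\pi_t=b/(b+\eta_t)\in[1/2,1)$ and $Z_t=\pi_tV_t+(1-\pi_t)W_t$. The force $\varphi_t-Y_t$ cancels in this combination, which gives
$$Z_{t+1}=(1-2\mu\pi_t\eta_t)Z_t+\mu\pi_t\eta_t(2\pi_t-1)Y_t+(\pi_{t+1}-\pi_t)Y_{t+1}.\tag{17}$$
Subtracting the two updates gives
$$Y_{t+1}=(1-r_t)Y_t+r_t(\varphi_t+e_t),\tag{18}$$
where $r_t=(\eta_t+b)k\in[bk,2bk]$ and $|e_t|\le\varepsilon\max\{|V_t|,|W_t|\}\le\varepsilon(|Z_t|+|Y_t|)$.

*A priori bounds.* We claim that $|Y_t|\le1$ and $|Z_t|\le J+2$ for all $t\le T$. Suppose that this holds up to time $t$. Then $|e_j|\le\varepsilon(J+3)\le c_3/8$ for $j\le t$, and (18) gives $|Y_{t+1}|\le1$. The total variation of $\pi$ is at most $J/3+1/2$. So (16) and (17) give $|Z_{t+1}|\le J+2$, which proves the claim.

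Lemma 6 therefore applies at all times, and $Y_t\ge-c_3/8$ throughout.

*Gain in one cycle.* Measure time from the start of the cycle. The delay is less than $\tau$. Therefore $\pi$ rises monotonically from $1/2$ to $2/3$ during $[\tau,3\tau]$, falls monotonically back during $[(B+3)\tau,(B+5)\tau]$, and is otherwise constant.

For $t$ in the first interval, the preceding $\tau$ steps are on. By (18) and Lemma 6(2),
$$Y_t\ge bk(1-2bk)^\tau c_2\tau-c_3/8\ge7c_3/8 .$$
For $t$ in the second interval, the last $B\tau/2$ forces are at most $e^{-B}$ by Lemma 6(1). All earlier forces have total weight at most $(1-bk)^{B\tau/2}\le e^{-B/2}$ in (18). Hence
$$Y_t\le2e^{-B/2}+c_3/8\le3c_3/8 .$$
The last term of (17) therefore sums to at least $\frac16\cdot\frac{c_3}2=\frac{c_3}{12}$ over the cycle.

*Final displacement.* After the last cycle, $\pi$ increases by at most $1/2$, so that term contributes at least $-1$. By (16), the terms of (17) that contain $\mu$ cost at most $c_3(2J+5)/100$ in total. Thus, for small $\varepsilon_0$,
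$$Z_T\ge\frac{c_3J}{12}-\frac{c_3(2J+5)}{100}-1\ge\frac{c_3J}{20}\ge\frac c\varepsilon .$$
Since $Z_T$ is a convex combination of $V_T$ and $W_T$, we get $v_T^2+w_T^2\ge Z_T^2N/k\ge ckN/\mu^2$. We have $\rho k/\mu=K/4$, so the $\lfloor\rho\rfloor$ blocks contribute at least $cKN/\mu$.

### E.5 Proof of Theorem 2

Instance 1 gives $c(1+\ln\rho)N/\mu$, which suffices if $K\le1$. Suppose that $K>1$. If $\delta_*\le4b\mu/\varepsilon_0$, then Instance 2 gives $cKN/\mu$ by (15). Otherwise $\varepsilon\le\varepsilon_0$, and Instance 3 gives $cKN/\mu$.

Choose the instance with the larger contribution, use $\mathbb P(\mathcal E)\ge1/2$, and add the contribution of the clock. ∎

### E.6 Proof of Corollary 2

Apply Theorem 2 with the range $[2\alpha,\Gamma/2]$ and $\delta=(1-\beta)/(8H)$. The resulting scaling is global. The smaller range changes $N$, $\rho$ and $1+\ln\rho$ only by constant factors, so the stated bound holds.

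It remains to generate the matrices. If $\beta=1$, they are constant. Otherwise, consecutive values $D,D'$ of a diagonal entry satisfy $|\ln(D'/D)|\le(1-\beta)/8$. Hence $|(D')^j-D^j|\le(1-\beta)D^j/2$ for $j=1,2$. Take $j=2$ for rule (1) and $j=1$ for rule (2). The input entry $g$ defined by
$$g^j=D^j+\frac{(D')^j-D^j}{1-\beta}$$
turns $D$ into $D'$. It lies in $[D/2,3D/2]\subset[\alpha,\Gamma]$. ∎
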